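# Arbitrarily weak shift symmetry breaking selects pinwheel crystals in the many-mode limit of a local Swift-Hohenberg model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak breaking of shift symmetry has been argued to matter little in models of visual cortical development. We show that it can decide whether pinwheels survive. We analyze the amplitude equations of an E(2) symmetric Swift-Hohenberg model with local nonlinearity, $n$ equally spaced mode pairs and Gaussian initial amplitudes. With probability tending to one as $n\to\infty$, all pinwheels disappear if shift symmetry is exact, whereas any fixed nonzero breaking leads to a pinwheel crystal whose density tends to $2\sqrt2$. This happens even when every ground state is free of pinwheels.

---

A rotation of the visual scene moves each contour and turns it by the same angle. Models of orientation maps in the visual cortex should therefore be symmetric under the Euclidean group E(2), acting jointly on positions and orientations [1]. Many models have an additional *shift symmetry*, which turns all preferred orientations in place. In simulations of such models with local interactions, the point defects of the map, called pinwheels, typically annihilate in pairs [2]. When shift symmetry is broken they can survive [3,4]. Lee, Yahyanejad and Kardar [4] noted that in the linear regime even a weak breaking lets one polarization of each Fourier mode dominate. Their evidence in the nonlinear regime was numerical.

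Schnabel, Kaschube and Wolf [5] introduced a model in which the strength $\epsilon$ of shift symmetry breaking (SSB) can be tuned. They found that pinwheel free stripes and pinwheel crystals both remain stable under weak SSB. They concluded that Euclidean symmetry does not act in an all-or-none way, and that below a finite strength of SSB the model behaves like the shift symmetric one. Related studies calculate stationary states and simulate development [6,7], or treat the early map as a Gaussian field [8]. We know of no proof, with or without SSB, of which stable state this model reaches from noise.

Here we answer that question for the local version of the model, near threshold and in the limit of many modes. The critical strength of SSB for selecting pinwheels turns out to be zero. The mechanism is a mismatch of two time scales. The first mode needs a time of order $n/\ln n$ to emerge from its competitors, and during that time SSB makes it a standing wave with exponential accuracy. A second mode emerges only of order $(n/\ln n)^{2/3}$ later and completes a crystal before the first can turn into a pinwheel free stripe. We use two familiar ideas: a linear coupling of opposite modes favors standing waves [9], and cubic competition favors the largest initial amplitude [10].

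An orientation map is a complex field $z(\mathbf x)$ whose isolated zeros are the pinwheels. The model of [5] with local nonlinearity ($g=2$ and $k_c=1$ there) is
$$\partial_tz=rz-(1+\nabla^2)^2z+\epsilon M\bar z-|z|^2z,\tag{1}$$
where $M$ multiplies $e^{i\mathbf{kx}}$ by $re^{4i\arg\mathbf k}$ and annihilates constants. Pinwheel densities are counted per squared wavelength. We consider planforms
$$z=\sqrt r\sum_{j=0}^{n-1}\left(A_je^{i\mathbf k_j\mathbf x}+A_{j^-}e^{-i\mathbf k_j\mathbf x}\right)$$
with unit wave vectors at angles $\alpha_j=\pi j/n$. Put $\beta_j=4\alpha_j$ and
$$\rho_j=|A_j|^2+|A_{j^-}|^2,\qquad w_j=2A_jA_{j^-},\qquad m_j=|A_j|^2-|A_{j^-}|^2 .$$
Then $\rho_j^2=|w_j|^2+m_j^2$, and mode $j$ is a standing wave when $m_j=0$. Let $p_j=w_j/\rho_j$, $P=\sum\rho_j$ and $W=\sum w_j$. With time in units of $1/2r$, the amplitude equations of [5] read
$$2A_j'=\gamma_jA_j+H_j\bar A_{j^-},\qquad \gamma_j=1-2P+\rho_j,\quad H_j=\epsilon e^{i\beta_j}-W+\tfrac12w_j,\tag{2}$$
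together with the equations in which $A_j$ and $A_{j^-}$ are exchanged.

**Theorem.** *Fix $\epsilon\in\mathbb R$ and $\delta>0$. Let the $2n$ initial amplitudes be independent circular complex Gaussians of variance $\delta/n$. With probability tending to one as $n\to\infty$, the solution of Eq. (2) converges to a stationary pattern that is asymptotically stable up to translations.*

*(i) For $\epsilon=0$ this pattern is a single plane wave and has no pinwheels.*

*(ii) For $\epsilon\ne0$ it is a rhombic pinwheel crystal. Its angle tends to $\pi/4$ and its pinwheel density to $2\sqrt2$ in probability.*

The substitution $z\to iz$ reverses the sign of $\epsilon$, so we assume $\epsilon\ge0$. The energy
$$E=-P-\epsilon\sum_j\mathrm{Re}(w_je^{-i\beta_j})+P^2+\tfrac12|W|^2-\tfrac12\sum_j\left(\rho_j^2+\tfrac12|w_j|^2\right)$$
decreases at the rate
$$D=\sum_j\rho_j\left[|H_j+\gamma_jp_j|^2+\gamma_j^2(1-|p_j|^2)\right].\tag{3}$$

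Energy minimization does not explain (ii). With $U=P-\max\rho_j$ we have $\sum|w_j|\le|W|+2U$ and $\sum_{j\ne k}\rho_j\rho_k\ge PU$. Hence
$$E\ge-\tfrac12-\epsilon^2+\tfrac12(P-1)^2+\tfrac14(|W|-2\epsilon)^2+U\left(\tfrac14P-2\epsilon\right).$$
For $\epsilon<1/16$, treating $P\ge1/2$ and $P<1/2$ separately shows that the minimum $-\frac12-\epsilon^2$ is attained only by single modes with $\rho=1$ and $|w|=2\epsilon$. These have no zeros.

To prove the theorem we use the vectors $S_j=(\rho_j,w_j)$, which lie in the cone $\rho\ge|w|$. They obey
$$S_j'=[1-2P+K(\epsilon e^{i\beta_j}-W)]S_j+Q(S_j),\qquad m_j'=\gamma_jm_j,\tag{4}$$
$$K(h)S=(\mathrm{Re}(h\bar w),\,h\rho),\qquad Q(S)=\tfrac32\rho S-(\tfrac12m^2,0).$$
The linear part preserves the cone and its boundary, and $Q$ takes values in the cone. The total power is bounded, since $P'\le(1+\epsilon-P/2)P$.

For $\epsilon>0$ define $F(S)=3\rho/2$. For $\epsilon=0$ let $1/F$ be the blow-up time of $S'=Q(S)$,
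$$1/F(S)=\int_0^\infty(m^2e^{2v}+|w|^2e^{3v})^{-1/2}\,dv .$$
This $F$ is homogeneous of degree one, lies between $\rho$ and $3\rho/2$, and satisfies $F'=F^2$ along $S'=Q(S)$. Differentiating in $|w|/\rho$ under the integral shows that it is Lipschitz.

We first list the properties of the initial data that we need. Write $L=\ln n$ and, at time zero,
$$\zeta_j=n\rho_j/\delta,\qquad \xi_j=n|A_j+e^{i\beta_j}\bar A_{j^-}|^2/2\delta .$$
The $\xi_j$ are standard exponential variables, and each $\zeta_j\ge\xi_j$ is a sum of two independent ones. Put $f_j=3\xi_j/2$ for $\epsilon>0$ and $f_j=nF(S_j(0))/\delta$ for $\epsilon=0$. Rotate so that the largest $f_j$ belongs to $j=0$. We call this mode the *leader* and the others the *background*. Let $b=\beta-\pi$, taken modulo $2\pi$ in $(-\pi,\pi]$. For fixed $\nu>0$ we require:

(a) $\max\zeta_j\le1.1L$, $\max\xi_j=(1+o(1))L$ and $\min|m_j(0)|\ge n^{-3}$.

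(b) For $l=0,1,2$ and every monomial $\Phi_j$ of degree at most two in the real components of $n(\rho_j,w_je^{-i\beta_j})(0)$, the average of $\Phi_je^{il\beta_j}$ is within $n^{-2/5}$ of its expectation. The expectation vanishes for $l\ne0$.

(c) On every arc of $\beta$ of length at least $n^{-2/5}$, the average of $\xi_j$ is $1+O(n^{-1/10})$ and that of $e^{\zeta_j/4}$ is at most $2$.

(d) $f_0\ge f_j+\nu$ for $j\ne0$.

(e) If $\epsilon>0$, the maxima of $\xi_j$ over $|b_j|\le n^{-1/3}L^{-3}$ and over $\mathcal W=\{j:|b_j|\le n^{-1/3}L^3\}$ are both $(2/3+o(1))L$. The largest value of $\xi_j-Bb_j^2$ on $\mathcal W$ exceeds the next by at least $\nu$, and is at least $\max_{\mathcal W}(\xi_j-Bb_j^2/2)-1/\nu$. Here $B$ is a deterministic number of order $n^{2/3}L^{1/3}$, given in Eq. (19).

Properties (a)–(c) hold with probability tending to one, by union bounds and the inequalities of Chebyshev and Bernstein (truncate at $\zeta_j=1.1L$). For (e) the data in $\mathcal W$ may be taken independent: moving the leader to position $0$ by a transposition gives the same law as rotating, and alters $\mathcal W$ with probability $o(1)$. Among independent variables with hazard rates at most one, the two largest differ by less than $\nu$ with probability at most $\nu$. This gives both gaps, after conditioning on the $p_j$ if $\epsilon=0$. The last two maxima in (e) differ from $\ln\sum e^{-Bb_j^2}$ and $\ln\sum e^{-Bb_j^2/2}$ by tight random variables, and these two sums have bounded ratio.

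The probability that (a)–(e) fail thus tends to zero as $n\to\infty$ and then $\nu\to0$. The rest of the proof is deterministic. Positive constants $c,C$ may depend on $\epsilon,\delta,\nu$ but not on $n$, and $\asymp$ means equality up to such constants.

In the first stage of development the leader separates from the background. Define
$$\Theta=\int_0^t(1+\epsilon-2P),\qquad\Omega=\int_0^t|W|,\qquad\Xi=\int_0^t\sum_j\rho_j^2 .$$
The stage ends at the time $t_1$ when $\Xi$ reaches a small constant $\eta$. Let $S_j^0(t)=e^{t[K(\epsilon e^{i\beta_j})-\epsilon]}S_j(0)$. The generator is symmetric with eigenvalues $0,-\epsilon,-2\epsilon$, and for $\epsilon>0$ the limit of $S_j^0$ is $(\delta\xi_j/n)(1,e^{i\beta_j})$. Variation of constants gives
$$|e^{-\Theta}S_j-S_j^0|\le C\int_0^te^{-\Theta}(|W|\rho_j+\rho_j^2).\tag{5}$$

Suppose that the sum over $j$ of the left side has so far stayed below a small constant. By (b), $Pe^{-\Theta}$ is then close to $\delta(1+e^{-2\epsilon t})$. Since $(e^{-\Theta})'=-(1+\epsilon)e^{-\Theta}+2Pe^{-\Theta}$, we have $e^\Theta\asymp1$, and after a bounded time $P$ is close to $P_0=(1+\epsilon)/2$. With $Z_1=\sum\rho_je^{i\beta_j}$ and $Z_2=\sum\bar w_je^{2i\beta_j}$, Eq. (4) gives
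$$\begin{aligned}W'&=(1-3P)W+\epsilon Z_1+q_0,\\ Z_1'&=(1-2P)Z_1+\tfrac\epsilon2(W+Z_2)-\tfrac12W\sum\bar w_je^{i\beta_j}-\tfrac12\bar W\sum w_je^{i\beta_j}+q_1,\\ Z_2'&=(1-2P)Z_2+\epsilon Z_1-\bar W\sum\rho_je^{2i\beta_j}+q_2,\end{aligned}\tag{6}$$
where
$$q=\sum_j\left(\tfrac32\rho_jw_j,\ (\rho_j^2+\tfrac12|w_j|^2)e^{i\beta_j},\ \tfrac32\rho_j\bar w_je^{2i\beta_j}\right).$$

For $\epsilon>0$ the three sums in Eq. (6) are close to $P_0,0,0$ after a bounded time. The coefficients are then close to those of a constant system with the stable characteristic polynomial
$$(x+2\epsilon)\left(x^2+(P_0+\epsilon)x+\epsilon P_0/2\right).$$
For $\epsilon=0$ the first equation is stable by itself. The initial values are $O(n^{-2/5})$ by (b), so in both cases
$$\Omega\le C\Big(n^{-2/5}+\int_0^t|q|\Big)\le C(n^{-2/5}+\Xi).\tag{7}$$
Summing Eq. (5) now shows that for small $\eta$ the supposition holds up to $t_1$, and that all $\rho_j\le C\eta$. For $\epsilon>0$, Eq. (4) then gives
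$$|m_j(t)|\le C\rho_j(0)e^{-\epsilon t/2}\qquad(t\le t_1).\tag{8}$$

The self-amplification of a mode is measured by $X_j=\exp\int_0^tF(S_j)$. For $\epsilon>0$, the vector $S_j/X_j$ solves the linear part of Eq. (4) up to a relative perturbation of size $|m_j|$. For $\epsilon=0$, $(\ln F(S_j))'=1-2P+F(S_j)+O(|W|)$. Therefore
$$-(1/X_j)'=\frac{F(S_j)}{X_j}=\frac\delta ne^\Theta\left[f_j+\zeta_j\,O(\Omega+L/n+e^{-\epsilon t})\right],\tag{9}$$
where the last error term is absent for $\epsilon=0$. In particular $\rho_j\le CX_j\zeta_j/n$. After a bounded time $-(1/X_0)'\asymp L/n$, so $t_1\le Cn/L$.

Let $t_0$ be the first time at which some $X_j=L^4$, or $t_1$ if that is earlier. Modes with $\zeta_j\le cL$ have $X_j=1+O(\zeta_j/L)$. By (c) there are only $O(n^{1-c/4})$ others, and up to $t_0$ they have $\rho_j\le CL^5/n$. Thus $\Xi(t_0)$ and $\Omega(t_0)$ are $O(1/L)$, and $t_0<t_1$.

This estimate can be improved. By Eq. (5), replacing $S_j$ by $e^\Theta S_j^0$ changes $q$ by $O(1/(nL))$ on $[0,t_0]$, and by (b) the result is $O(n^{-7/5})$. Hence $\Omega(t_0)=O(L^{-2})$, and
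$$1/X_j(t_0)=1-f_ju+O(L^{-2}),\qquad u=\frac\delta n\int_0^{t_0}e^\Theta .$$
These numbers are positive and one of them equals $L^{-4}$, so $f_0u=1+O(L^{-2})$. By (d), $1/X_j(t_0)\ge c/L$ for $j\ne0$, and so $X_0(t_0)=L^4$. Equation (9) now yields
$$t_0\asymp n/L,\qquad t_1-t_0\le Cn/L^5,\qquad X_j(t_1)\le CL\quad(j\ne0).\tag{10}$$

The background contributes $o(1)$ to $\Xi(t_1)$. Since $\rho_0\asymp X_0L/n$ and $X_0'\asymp\rho_0X_0$, it follows that $\rho_0(t_1)\asymp\eta$. By Eq. (9), $\rho_0$ at least doubles during the last $C/\eta$ time units. This dissipates a fixed amount of energy, because $(\rho_0')^2\le\rho_0D$. Equation (5) gives $E(t_0)=-P_0^2+o(1)$, so $E(t_1)\le-P_0^2-2c_0$ for some $c_0>0$.

From now on let $s=t-t_1$, $V=\rho_0$, $U=P-V$ and $\hat\rho=\max_{j\ne0}\rho_j$. The *reduced state* consists of $S_0$ and the measure $\mu$ with masses $\rho_j$ at the points $(\beta_j,p_j)$, $j\neq0$. Reduced states of bounded power, with arbitrary positive $\mu$, form a compact set in the weak topology.

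Define $\bar E$ and $\bar D$ by dropping the self-interaction of background modes, that is, their terms in the last sum of $E$ and the terms $\rho_j$ and $w_j/2$ in $\gamma_j$ and $H_j$. These are continuous functions of the reduced state and differ from $E$ and $D$ by $O(\hat\rho)$. While $\hat\rho$ is small the trajectory lies in the compact set $\mathcal K=\{\bar E\le-P_0^2-c_0\}$. On this set $V>0$, since $V=0$ implies $\bar E\ge-P_0^2$.

We can now finish the case $\epsilon=0$. All modes share one linear propagator $\mathcal U$ starting at $t_1$. In the order defined by the cone, Eq. (4) gives
$$\mathcal US_j(t_1)\preceq S_j(t)\preceq\exp\Big(\tfrac32\int_{t_1}^t\rho_j\Big)\,\mathcal US_j(t_1).$$
The background at $t_1$ sums to $(1/2,0)+O(\eta)$, which is interior to the cone. The left inequality and the bound on $P$ therefore bound $\mathcal U$. The right inequality and Eq. (10) then give $\hat\rho\le CL^2/n$ for $s\le\sqrt n$.

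Consider a state in $\mathcal K$ with $\bar D=0$ and $\gamma_0\le0$. By Eq. (3), $W=(V/2+\gamma_0)p_0$, so $|W|<V-\gamma_0=|1-2P|$. A nonzero background would require $|W|=|1-2P|$. Thus $\mu=0$ and $W=Vp_0$, which forces $p_0=0$, $\gamma_0=0$ and $V=1$. This state is the plane wave.

By compactness, $\gamma_0\ge c-C\bar D$ on $\mathcal K$ outside any given neighborhood of the plane wave. If the trajectory avoided that neighborhood for $s\le\sqrt n$, then $\ln|m_0|$ would increase by at least $c\sqrt n-C$. This is impossible, because $|m_0(t_1)|\ge e^{\Theta(t_1)}|m_0(0)|\ge cn^{-3}$.

The plane wave is exponentially stable in the equation for $S_0$, which the background perturbs by $O(U)$. Moreover,
$$U'\le(1+\epsilon-2P+|W|+\tfrac32U)\,U,\tag{11}$$
and the bracket is close to $-1$ near the plane wave. A neighborhood independent of $n$ is therefore attracted. This proves (i).

For $\epsilon>0$ there is a second stage, in which the leader saturates as a standing wave. Since $\gamma_j\le1$, Eqs. (8) and (10) give
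$$|m_j|\le e^{-cn/L}\qquad(0\le s\le n^{0.9}).\tag{12}$$
On this interval the terms containing $m_j$ are negligible, even after amplification by $e^{Cs}$.

Let $Y(\beta,t)=G\,(1,e^{i\chi})$ solve the linear part of Eq. (4), with $\beta$ in place of $\beta_j$ and $Y(\beta,0)=(1,e^{i\beta})$. In the frame rotated by $\beta$, only the integrable term containing $W$ depends on $\beta$. Up to $t_1$, therefore, the propagator and the first three $\beta$-derivatives of $Y$ are bounded, and $Y=e^\Theta[(1,e^{i\beta})+O(\Omega)]$.

The part of $S_j^0$ orthogonal to $(1,e^{i\beta_j})$ decays at least like $e^{-\epsilon t}$, and $\int|W|e^{-\epsilon t}=O(n^{-2/5})$ by Eq. (7). Variation of constants gives
$$S_j=\frac\delta nX_j\left[\xi_jY(\beta_j,t)+O\big(n^{-2/5}\zeta_jG(\beta_j,t)\big)\right]\tag{13}$$
for $L^2\le t\le t_1+T$, with any fixed $T$. On this interval $\hat\rho=o(1)$ and $\sum_{j\ne0}(X_j-1)\xi_j=o(n)$. By (c), sums over the background equal integrals of $\delta\,Y\,d\beta/2\pi$ up to $o(1)$.

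The trajectory is nearly mirror symmetric. To see this, put $J=\int_0^t|\mathrm{Im}\,W|$, and define $\tilde Y=(\tilde G,\tilde w)$ like $Y$ but with $\mathrm{Re}\,W$ in place of $W$. Then $|Y-\tilde Y|\le CJ$, and $\tilde Y(-\beta)$ is the conjugate of $\tilde Y(\beta)$. So the imaginary parts of $p_0$, of $W$ and of the three sums in Eq. (6) are $O(J)+o(1)$.

On $[t_0,t_1]$ the imaginary part of Eq. (6) is thus a stable system with initial values $o(1)$ and forcing at most
$$C(|W|+\rho_0^2)(J+o(1))+C\sum_{j\ne0}\rho_j^2 .$$
Hence $J(t_1)\le C\eta J(t_1)+o(1)$ with $C$ independent of $\eta$, and $J(t_1)=o(1)$. Gronwall's inequality extends this to $J(t_1+T)=o(1)$.

Next put $\Gamma=1+\epsilon-2P+\mathrm{Re}\,W$ and $v=\tilde G-\mathrm{Re}\,\tilde w$. The equation for $\tilde Y$ preserves $\sin\beta\,\mathrm{Im}\,\tilde w\ge0$, so
$$v'=(1-2P-\epsilon\cos\beta+\mathrm{Re}\,W)v+\epsilon\sin\beta\,\mathrm{Im}\,\tilde w\ \ge\ (\Gamma-\epsilon b^2/2)\,v .$$
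At $t_1$ we have $v\ge c$ for $|b|\le1$. The bound on the total power bounds $\int v\,d\beta$. For every fixed $T\ge1$ and large $n$ it follows that
$$\int_{t_1}^{t_1+T}\Gamma\le C+\tfrac12\ln T,\tag{14}$$
with $C$ independent of $T$.

Consider a state in $\mathcal K$ with $p_0=1$ and $\bar D=0$. Then $W$ is real, $1+\epsilon-2P-W=-3V/2$ and $\Gamma=2W-3V/2$. If $\mu=0$, then $\Gamma=V/2>0$. Otherwise $|1-2P|=|\epsilon e^{i\beta}-W|$ on the support of $\mu$, so $1+\epsilon-2P+|W|\ge0$. This forces $W>0$ and $\Gamma\ge0$. Equality holds only if $\mu$ is concentrated at $(\beta,p)=(\pi,-1)$, and then $V,U,W$ take the values
$$V_*=\tfrac47(1+\epsilon),\qquad U_*=\tfrac17(1+\epsilon),\qquad W_*=V_*-U_* .$$
We call this the *waiting state*. Outside any given neighborhood of it, compactness gives $\Gamma\ge c-C\bar D$ for states in $\mathcal K$ with $p_0$ close to $1$. By Eq. (14), the trajectory enters that neighborhood after a bounded time $s$.

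It also stays nearby. For $|p_0|=1$ and $V>U$, the inequality $|W|\ge V-U$ gives
$$\bar E\ge-(1+\epsilon)(V+U)+\tfrac34V^2+VU+\tfrac32U^2 .$$
The right side has its unique minimum at $(V_*,U_*)$, and equality there characterizes the waiting state. It is thus a strict local minimum of $\bar E$ among states with $|p_0|=1$. Since $E$ decreases and Eq. (12) holds, we obtain the following. For every neighborhood $\mathcal N$ of the waiting state there are $T$ and $\eta'\in(0,U_*/4)$ such that, for large $n$, the trajectory stays in $\mathcal N$ from $s=T$ on, as long as $\hat\rho\le\eta'$ and $s\le n^{0.9}$.

In the third stage the modes near $b=0$ compete. We must show that exactly one of them wins, since a near tie might outlast the bound (12). Regard $G$, $\theta=\ln G$ and $\psi=\chi-\pi$ as functions of $(b,s)$. They satisfy
$$\psi'=\mathrm{Im}[(\epsilon e^{ib}+W)e^{-i\psi}],\qquad\theta'=1-2P+\mathrm{Re}[(\epsilon e^{ib}+W)e^{-i\psi}].$$

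Fix a small $b_*>0$ and then a small $\mathcal N$, and let $|b|\le b_*$. At $s=T$ the angle $\tilde\psi\in(-\pi,\pi)$ belonging to $\tilde Y$ has the sign of $b$. It is bounded away from $\pm\pi$ by the lower bound on $v$. Since $\mathrm{Re}\,W\ge c$, it falls below $1/2$ in modulus within a bounded time. As $J=o(1)$, the angle $\psi$ then lies in $[-1,1]$.

This interval is invariant and uniformly contracted. All solutions on the boundary of the cone with angles in it grow by comparable factors, and they span $\mathbb R\times\mathbb C$. So Eq. (13) remains valid for $|b_j|\le b_*$. For $|b_j|>b_*$ the linear growth rate is at most $1-2P+|\epsilon e^{ib_j}+W|$, which after a bounded time is below $\theta'(0,s)-c$. For these modes $\rho_j\le C(X_j\zeta_j/n)\,G(0,s)e^{-cs}$.

Differentiating the contracting equation shows that $\psi$ and its first three $b$-derivatives approach those of $\arg(\epsilon e^{ib}+W_*)$, up to errors that vanish with the size of $\mathcal N$. Put $\kappa=\epsilon/(\epsilon+W_*)$ and $a=\kappa W_*/2$. For large $s$,
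$$\theta_{bb}=-2as(1+\iota),\quad|\iota|\le0.01,\qquad|\theta_{bbb}|\le Cs.\tag{15}$$
While $\hat\rho=o(1)$ the neighborhood can be taken arbitrarily small, so $\iota=O(b^2)+o(1)$ as $s,n\to\infty$. Let $\lambda(s)=\theta_b(0,s)$. Since $\lambda'$ is small, $\theta$ has its maximum at a small point $b_c$, with $|b_c|\le1.1|\lambda|/(2as)$.

Put $s_n=(n/L)^{2/3}$. Let $s_2$ be the first time at which some background mode has $X_j=L^{10}$, or $2x_*s_n$ if that is earlier. The constant $x_*$ is given below. Bounded power, (c) and Eq. (13) imply $G\le C\sqrt s$ for $|b|\le b_*$ and $s\ge1$, so $\hat\rho=o(1)$ up to $s_2$. For $s\ge L^2$, the background modes with $|b_j-b_c|>L/\sqrt s$ carry a total power $O(n^{-10})$.

To locate $b_c$ we calculate the feedback of the background on itself. Write $\langle\cdot\rangle$ for averages with respect to $\mu/U$, and let $\phi=\arg p_0$ and $\psi_0=\psi(0,s)$. By Eq. (13),
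$$\mathrm{Im}\,W=V\sin\phi-U\sin\psi_0-U\psi_b(0,s)\cos\psi_0\,\langle b\rangle+O(\langle b^2\rangle+n^{-0.39}).$$
We also have $\phi'=\mathrm{Im}[(\epsilon-W)e^{-i\phi}]/|p_0|$ and $\lambda'=\epsilon\sin\psi_0+\psi_b(0,s)\psi_0'$. Up to the same remainder, and up to changes in the coefficients that vanish with the size of $\mathcal N$, we get for $s\ge L^2$
$$\begin{aligned}\phi'&=-(\epsilon+U_*)\phi+U_*\psi_0+U_*\kappa\langle b\rangle,\\ \psi_0'&=V_*\phi-(\epsilon+V_*)\psi_0-U_*\kappa\langle b\rangle,\\ \lambda'&=\epsilon\psi_0+\kappa\psi_0'.\end{aligned}\tag{16}$$

The first two equations have eigenvalues $-\epsilon$ and $-(\epsilon+U_*+V_*)$. Their static response is
$$\epsilon\psi_0=2a\,\frac{3-4\epsilon}{15+36\epsilon}\,\langle b\rangle,$$
and the fraction has modulus at most $1/5$ for every $\epsilon>0$. Integrate Eq. (16) and solve for $\int\psi_0$. Stability bounds $\int(|\phi|+|\psi_0|)$ by a constant plus a multiple of the integrated modulus of the forcing, which absorbs the changes in the coefficients. The result is
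$$|\lambda(s)-\lambda(s_0)|\le C+\int_{s_0}^s\left(\tfrac a2|\langle b\rangle|+C\langle b^2\rangle+Cn^{-0.39}\right)\qquad(s\ge s_0\ge L^2).\tag{17}$$

Because the power lies within $L/\sqrt\tau$ of $b_c$, the integrand at time $\tau$ is at most $|\lambda|/(3\tau)+CL/\sqrt\tau$. Gronwall's inequality gives $|\lambda|\le CL\sqrt s$. The power is therefore confined to $|b|\le CL/\sqrt s$.

We need a sharper bound. For $|b_j|\le b_*$, Eq. (13) gives
$$1/X_j=1-\xi_jI(b_j,s)+O(n^{-2/5}),\qquad I(b,s)=\frac{3\delta}{2n}\int_0^{t_1+s}G\,dt=O(1/L).\tag{18}$$
Thus $X_j=1+O((1+\xi_j)/L)$ unless $\xi_j>cL$, and by (c) the exceptional modes contribute negligibly. For $|b|\le CL/\sqrt s$, the function $G$ varies by a factor $1+O(n^{-1/20})$ on arcs of length $n^{-2/5}$. The power in each such arc is therefore $(1+O(1/L))\,\delta\int G\,db/2\pi$.

Together with the bound on $\theta_{bbb}$, this yields $\langle b\rangle=b_c+O(1/(L\sqrt s))$ for $s\ge\sqrt n$. Applying Eq. (17) from $s_0=\sqrt n$ gives
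$$|\lambda|\le CLn^{1/12}s^{1/3}+C\sqrt s/L .$$
For $s\ge n^{0.6}$ this is $O(\sqrt s/L)$. For such $s$ and $b=o(1)$, Eq. (15) and $U=U_*+o(1)$ imply
$$G(b,s)=(g_*+o(1))\sqrt s\,\exp\left[-(a+o(1))sb^2+O(\sqrt s\,|b|/L)\right],\qquad\delta g_*=2U_*\sqrt{\pi a}.$$

The competition can now be decided. For a mode outside $\mathcal W$, the ratio $\rho_j/X_j$ is negligible once $s\ge CL^2/b_j^2$. Its $1/X_j$ thus decreases by at most $CL(L/|b_j|)^3/n\le CL^{-5}$, and $X_j\le CL$ persists.

For modes in $\mathcal W$, the times $0\le s\le n^{0.6}$ contribute only $O(n^{-0.1})$ to $I$. The first stage gives $I(b,0)=I(0,0)+O(|b|)$ and $I(0,0)=(\frac32+o(1))u=(1+o(1))/L$. Hence
$$L\,I(0,s)=1+\delta g_*(s/s_n)^{3/2}+o(1).$$
Moreover $I(b,s)\le I(0,s)+o(1/L)$, with equality for $|b|\le n^{-1/3}L^{-3}$. By (e) and Eq. (18), the first $X_j$ reaches $L^{10}$ when $L\,I(0,s)=3/2+o(1)$. With $x_*=(2\delta g_*)^{-2/3}$, this means $s_2=(x_*+o(1))s_n$.

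Put $y=s_2b^2$. If $y$ is bounded away from zero, then $I(b,s_2)\le(1-c)I(0,s_2)$, and a mode of $\mathcal W$ at $b$ has bounded $X_j$. For $y=o(1)$ we expand the exponential in $G$ and use $\sqrt y/L\le y/\sqrt L+L^{-3/2}$. This gives
$$\frac1{I(b,s_2)}=\frac1{I(0,s_2)}+(1+o(1))Bb^2+o(1),\qquad B=\tfrac2{15}\,a\,x_*Ls_n .\tag{19}$$
By Eq. (18), modes with $y=o(1)$ satisfy
$$\xi_j-(1+o(1))Bb_j^2\le1/I(0,s_2)+o(1),$$
with equality whenever $1/X_j=o(1/L)$. The last condition in (e) bounds $Bb_j^2$, first for the maximizer of $\xi_j-Bb_j^2$ and then for every mode that attains equality. Every such mode is therefore within $o(1)$ of the maximum. The gap in (e) allows only one, along any subsequence. So at $s_2$ a single background mode $k$ has $X_k=L^{10}$, and all others have $X_j\le CL$.

Continue until $\hat\rho=\eta'$, or another background mode reaches $X_j=L^2$, or $s=s_2(1+L^{-2})$. Since $|b_k|\le s^{-1/2}$ and $\xi_k\asymp\zeta_k\asymp L$, Eqs. (16) and (17) and the confinement to $|b|\le CL/\sqrt s$ persist. Over this short interval Eq. (17) preserves $|\lambda|=O(\sqrt s/L)$. The other background modes carry a power of at least $U_*/2$, so
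$$G(b_k,s)\asymp G(b_c,s)\ge c\sqrt s/L^2 .$$
Hence $-(1/X_k)'\ge c/(L^2s_n)$, and the interval lasts at most $Cs_nL^{-8}$. The other $1/X_j$ change by $O(L^{-8})$. The interval must therefore end with $\rho_k=\eta'$.

In the last stage the crystal forms. At the end of the preceding interval $\langle b^2\rangle=o(1)$, and $\phi,\psi_0=o(1)$ by Eq. (16). Let $R=\rho_k$, and let $U$ now denote the power of the modes other than $0$ and $k$, each of which is $o(1)$. By Gronwall's inequality, on bounded time intervals the angles remain $o(1)$ on average, and $V,R,U$ follow within $o(1)$ a positive solution of
$$\begin{aligned}V'&=V(1+\epsilon-\tfrac32V-R-U),\\ R'&=R(1+\epsilon-V-\tfrac32R-3U),\\ U'&=U(1+\epsilon-V-3R-3U).\end{aligned}$$

This system inherits the energy as a strict Lyapunov function and has finitely many equilibria, so the solution converges. It satisfies $(\ln(R/U))'=3R/2$. If $R\to0$, then $U\to0$ and $V$ tends to $0$ or $2(1+\epsilon)/3$. In both cases $R$ would grow, a contradiction. So $R$ has a positive limit and $U\to0$. Likewise $V\to0$ is impossible. The limit is $V=R=2(1+\epsilon)/5$.

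For $b_k=0$ this two-mode state is exponentially stable. In the coordinates $(\rho,\arg w,m)$ of the two modes its linearization splits into three blocks. The powers have eigenvalues $-V/2$ and $-5V/2$, and the angles have eigenvalues $-\epsilon$ and $-\epsilon-2V$. Both $m_0$ and $m_k$ have the rate $1-6(1+\epsilon)/5<0$. The remaining power obeys Eq. (11) with a bracket close to $-3(1+\epsilon)/5$.

For $b_k=o(1)$ the implicit function theorem gives a nearby stable state with $m_0=m_k=0$. It attracts a neighborhood independent of $n$, which the trajectory enters. As in case (i), the convergence is exponential, so the amplitudes themselves converge. The final pattern is
$$z\propto\sqrt{w_0}\,\cos(\mathbf k_0\mathbf x+\Delta_0)+\sqrt{w_k}\,\cos(\mathbf k_k\mathbf x+\Delta_k),\qquad w_k/w_0=-1+o(1),$$
with constant phases $\Delta_0,\Delta_k$. Its zeros are the common zeros of the two cosines. They are nondegenerate and have density $4|\sin\alpha_k|$. Since $4\alpha_k=\pi+o(1)$ modulo $2\pi$, this proves (ii). ∎

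The result carries over to the field equation in the following form. *For fixed $\epsilon$, $\delta>0$ and any tolerance $\omega>0$ there is a square torus with the following property. For all sufficiently small $r>0$, start Eq. (1) from the Gaussian planform of the theorem, formed with all critical modes of the torus. With probability at least $1-\omega$, at all late times the solution has no pinwheels if $\epsilon=0$, and has pinwheel density within $\omega$ of $2\sqrt2$ if $\epsilon\ne0$.*

To prove this, take $n=2^{d+1}$ large. By the theorem, a compact set of initial amplitudes of probability at least $1-\omega$ lies in the basins of finitely many stable patterns of the required kind. By asymptotic stability, these trajectories stay bounded and end up close to those patterns under any sufficiently small time dependent perturbation of Eq. (2).

Every open sector contains infinitely many Gaussian primes [11]. Choose $d$ of them with distinct prime norms and arguments near $\pi/8,\pi/16,\dots,\pi/2^{d+2}$, and let $N$ be the product of the norms. The torus of side $2\pi\sqrt N$ has exactly $2n$ critical wave vectors, and their directions are as close to equal spacing as we wish.

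Four unit vectors sum to zero only in opposite pairs, so the projection of Eq. (1) onto the critical modes is Eq. (2) for these directions, up to terms involving the other modes. Those are damped at rates of at least $c/r$ and contribute $O(r)$ to $z/\sqrt r$ in the Sobolev space $H^3$. Both the change of directions and this remainder are small perturbations. Closeness in $C^1$ preserves the absence of zeros and the number of nondegenerate zeros, which proves the claim.

Our result sets a limit on how far the conclusions of [5] can be extended. It does not contradict their phase diagrams. But the similarity of models with weakly broken and exact shift symmetry does not extend from their attractors to the outcome of development, uniformly in the number of modes, for any $\epsilon\neq0$. By the perturbation argument just given, taking $\epsilon\to0$ first and then $n\to\infty$ gives pinwheel density $0$. The opposite order gives $2\sqrt2$. For $0<|\epsilon|<1/16$ the selected crystal is only metastable, so a phase diagram based on minimal energy predicts the wrong pattern with probability tending to one.

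The proof is restricted to the local nonlinearity and to noise in the initial condition, and it takes the threshold limit before the limit of many modes. It does not address the aperiodic maps stabilized by long-range interactions, and it gives no rate in $n$. The two time scales do suggest one. For small $\epsilon$, the quantity $m_0$ is suppressed by a factor $e^{-c\epsilon n/\ln n}$ and then regrows for a time of order $\epsilon^{-1/3}(n/\ln n)^{2/3}$. We therefore conjecture that the crossover from stripes to crystals occurs at $|\epsilon|\asymp(\ln n/n)^{1/4}$.

---

[1] P. C. Bressloff, J. D. Cowan, M. Golubitsky, P. J. Thomas and M. C. Wiener, Phil. Trans. R. Soc. B **356**, 299 (2001).

[2] F. Wolf and T. Geisel, Nature **395**, 73 (1998).

[3] N. Mayer, J. M. Herrmann and T. Geisel, Neurocomputing **44–46**, 533 (2002).

[4] H. Y. Lee, M. Yahyanejad and M. Kardar, Proc. Natl. Acad. Sci. USA **100**, 16036 (2003).

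[5] M. Schnabel, M. Kaschube and F. Wolf, arXiv:0801.3832.

[6] F. Wolf, Phys. Rev. Lett. **95**, 208701 (2005); F. Wolf, K. E. Schmidt and W. Keil, arXiv:2612.45576.

[7] L. Reichl, S. Löwel and F. Wolf, arXiv:0807.3809; L. Reichl et al., arXiv:1102.3353 and arXiv:1201.4726; W. Keil and F. Wolf, arXiv:1104.1946.

[8] M. Schnabel, M. Kaschube, S. Löwel and F. Wolf, Eur. Phys. J. Special Topics **145**, 137 (2007).

[9] H. Riecke, J. D. Crawford and E. Knobloch, Phys. Rev. Lett. **61**, 1942 (1988).

[10] H. Haken, *Synergetic Computers and Cognition* (Springer, 1991).

[11] E. Hecke, Math. Z. **6**, 11 (1920).
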